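\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Con}{\mathit{Con}}
\newcommand{\default}[3]{\dfrac{#1 : #2}{#3}}
\newcommand{\nmc}{\mathrel{|}\joinrel\sim}
\newcommand{\wt}[1]{\widetilde{#1}}

\begin{document}

\title{A Simple Representation of Default Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a consequence relation on finite consistent sets is reflexive,
preserves consistency, is closed under finite unions of conclusions, and obeys
cautious cut. Zhang showed that it is then the restriction of the skeptical
consequence relation of a normal default structure on a larger set of tokens.
With a second construction he showed that extensions can be made unique if
cautious monotony holds as well.

We give a simpler proof of these representation theorems, with one construction
and one short lemma serving for both. The new tokens name \emph{information
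states} instead of sets of premises, and consistency is defined without reference
to the consequence relation. Every extension is reached in at most two
iterations, and for neither theorem does one iteration always suffice.
\end{abstract}

\section*{Introduction}

A reasoner with incomplete information draws conclusions that it may later have
to give up. Such behavior can be described by a mechanism, such as Reiter's
default rules and their \emph{extensions} \cite{reiter}. It can also be described
by laws that relate premises to conclusions. A representation theorem says that
a mechanism and a list of laws describe the same relations.

Default domain theory studies this question over Scott's information systems
\cite{scott}, where there are no connectives and consistency is part of the data.
Zhang's main theorem \cite[Theorem~5]{zhang} states that every \emph{abstract
nonmonotonic system} (Definition~\ref{system} below) arises from skeptical
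reasoning with normal defaults, once new tokens are allowed. Its companion
\cite[Theorem~7]{zhang} provides unique extensions for systems that satisfy
cautious monotony.

In this paper we prove both theorems by turning each information state into a
token. A premise calls up the name of its set of consequences, and a name
releases the members of the set that it names. This simplifies the argument of
\cite{zhang} in three ways.

\begin{itemize}
\item \emph{Consistency.} A set is consistent if it lies within a state together
with the name of that state. This replaces a three-clause definition involving
the consequence relation.

\item \emph{One lemma.} The proof of the main theorem in \cite{zhang} uses three
lemmas: an intersection formula, a computation that produces extensions, and a
computation that excludes all others. Here a single observation,
Lemma~\ref{key}, gives both directions of the theorem.

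\item \emph{One construction.} For unique extensions, \cite{zhang} builds a
second structure and computes its extensions afresh, in three iterations. Here,
under cautious monotony, the first structure already has unique extensions. We
verify this for all states; the computation in \cite[Lemma~6]{zhang} is written
for finite sets of old tokens.
\end{itemize}

All proofs below start from the definitions, and the token set may have any
cardinality.

\bigskip

{\bf Related work}. The axioms come from the work of Gabbay \cite{gabbay},
Makinson \cite{makinson}, and Kraus, Lehmann, and Magidor \cite{klm}. The use of
two layers of defaults, from a premise to a new token and from that token to the
conclusions, is taken from \cite{zhang}, as is the way in which cautious cut is
applied. Identifying premises that have the same consequences is the idea behind
the canonical cumulative model of \cite{klm}. Zhang's second construction comes
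close to it, by keeping the tokens of such premises distinct and declaring them
compatible. Our contribution is to make the identification from the start, with
or without cautious monotony, and to reduce the verification to Lemma~\ref{key}.
The first representation result of this kind is credited in \cite{zhang} to Zhang
and Rounds \cite{zr}. We have not had access to that paper, so our comparisons are
with \cite{zhang}, which contains the simplest earlier proof known to us.

\section{Default structures}

The representation theorems concern information systems with trivial entailment
($X\vdash a$ just when $a\in X$), so we leave $\vdash$ out of the notation.

A \emph{consistency predicate} on a set $A$ of tokens is a family $\Con$ of finite
subsets of $A$ that contains $\emptyset$ and all singletons and is closed under
subsets. An \emph{information state}, or \emph{state}, is a subset of $A$ all of
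whose finite subsets belong to $\Con$.

\begin{definition}
A normal default structure is a triple $\underline{A}=(A,\Con,\Delta)$, where
$\Con$ is a consistency predicate on $A$ and $\Delta$ is a set of rules
$\default{X}{a}{a}$ with $X\in\Con$ and $a\in A$. For a state $x$ and a set
$y\subseteq A$, put $\phi(x,y,0)=x$ and
\begin{multline*}
\phi(x,y,i+1)=\phi(x,y,i)\;\cup\\
\Bigl\{a \Bigm| \default{X}{a}{a}\in\Delta \;\&\; X\subseteq\phi(x,y,i)
\;\&\; y\cup\{a\}\text{ is a state}\Bigr\}.
\end{multline*}
Let $\Phi(x,y)=\bigcup_{i\ge 0}\phi(x,y,i)$. The set $y$ is an extension of $x$
if $\Phi(x,y)=y$. For $X,Y\in\Con$, the skeptical consequence $X\nmc_A Y$ holds if
every extension of $X$ includes $Y$.
\end{definition}

If the first iteration adds nothing, then neither does any later one, and
$\Phi(x,y)=x$. This happens in particular when $y$ is not a state. Hence every
extension of $x$ is a state that includes $x$.

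\section{Axioms for nonmonotonic systems}

The following axioms are those of \cite[Definition~5]{zhang}. The two that concern
$\Con$ alone have been absorbed into the notion of a consistency predicate.

\begin{definition}\label{system}
An abstract nonmonotonic system is a triple $(A,\Con,\nmc)$, where $\Con$ is a
consistency predicate on $A$ and ${\nmc}\subseteq\Con\times\Con$ satisfies
\[
\begin{array}{l@{\qquad}l}
X\nmc Y\Rightarrow X\cup Y\in\Con & \text{(consistency)},\\
Y\subseteq X\Rightarrow X\nmc Y & \text{(reflexivity)},\\
X\nmc Y\;\&\;X\cup Y\nmc Z\Rightarrow X\nmc Z & \text{(cautious cut)},\\
X\nmc Y\;\&\;X\nmc Z\Rightarrow X\nmc Y\cup Z & \text{(union)}.
\end{array}
\]
\end{definition}

For $X\in\Con$, write $\wt{X}=\{a\mid X\nmc\{a\}\}$. For every finite
$Y\subseteq A$ we have
\begin{equation}\label{pointwise}
X\nmc Y\iff Y\subseteq\wt{X}.
\end{equation}
Indeed, if $X\nmc Y$ and $a\in Y$, then $X\cup Y\nmc\{a\}$ by consistency and
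reflexivity, so $X\nmc\{a\}$ by cautious cut. The converse follows from
$X\nmc\emptyset$ and the union axiom. In particular, $\wt{X}$ is a state that
includes $X$.

\section{The representation theorem}

\begin{theorem}[Zhang \cite{zhang}]\label{main}
For every abstract nonmonotonic system $(A,\Con,\nmc)$ there is a normal default
structure $\underline{B}=(B,\Con^*,\Delta)$ such that
\begin{enumerate}
\item $A\subseteq B$;
\item $\Con=\{X\in\Con^*\mid X\subseteq A\}$;
\item for all $X,Y\in\Con$, $X\nmc Y$ if and only if $X\nmc_B Y$.
\end{enumerate}
\end{theorem}

\begin{example}
The idea can be seen in the system of \cite[Example~2]{zhang}. There $A=\{a,b\}$,
all sets are consistent, $\wt{\emptyset}=A$, and $\wt{X}=X$ for $X\neq\emptyset$.
The empty premise will call up a name $[A]$, which releases $a$ and $b$. The
premise $\{a\}$ can call up $[A]$ too, since it includes $\emptyset$. It can also
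call up $[\{a\}]$, which conflicts with both $[A]$ and $b$. So $\emptyset$ has the
single extension $\{a,b,[A]\}$, while $\{a\}$ has the further extension
$\{a,[\{a\}]\}$, from which $b$ is missing.
\end{example}

For the general construction, let $T$ range over the states of $(A,\Con)$. Give
each $T$ its own new token $[T]$, called its \emph{name}, and put
$T^+=T\cup\{[T]\}$. Define
\begin{align*}
B&:=\textstyle\bigcup_T T^+,\\
\Con^*&:=\{W\mid W\text{ is a finite subset of some }T^+\},\\
\Delta&:=\Bigl\{\default{X}{[\wt{X}]}{[\wt{X}]}\Bigm| X\in\Con\Bigr\}
\cup\Bigl\{\default{\{[T]\}}{a}{a}\Bigm| a\in T\Bigr\}.
\end{align*}
Clearly $\Con^*$ is a consistency predicate on $B$. The members of $\Con$ are
exactly the finite subsets of the states $T$, so items 1 and 2 hold. Each $T^+$ is
a state of $\underline{B}$, and it is the only set of this form that contains
$[T]$. Hence $\{[T],b\}\in\Con^*$ only if $b\in T^+$, and so
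\begin{equation}\label{largest}
\text{$T^+$ is the largest state of $\underline{B}$ that contains $[T]$.}
\end{equation}

\begin{lemma}\label{key}
Let $x\subseteq y$ be states of $\underline{B}$. If $[T]$ belongs to both $y$ and
$\phi(x,y,1)$, then $\Phi(x,y)=\phi(x,y,2)=T^+$.
\end{lemma}

\begin{proof}
By (\ref{largest}), $x\subseteq y\subseteq T^+$, and $y\cup\{b\}$ is a state
exactly when $b\in T^+$. So the iteration never leaves $T^+$, and in the second
iteration the rules with precondition $\{[T]\}$ supply all of $T$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{main}]
Only item 3 remains. Let $X,Y\in\Con$.

Suppose $X\nmc_B Y$. Because of the rule leading from $X$ to $[\wt{X}]$,
Lemma~\ref{key} applies to $x=X$ and $y=\wt{X}^+$, and shows that $\wt{X}^+$ is an
extension of $X$. Thus $Y\subseteq\wt{X}^+\cap A=\wt{X}$, that is, $X\nmc Y$.

Suppose $X\nmc Y$, and let $y$ be an extension of $X$. Since
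$[\wt{X}]\in\Phi(X,X)$, we have $y\neq X$, so the first iteration adds a token. As
$X$ contains no name, this token is $[\wt{Q}]$ for some $Q\subseteq X$.
Lemma~\ref{key} gives $y=\wt{Q}^+$. Hence $X\subseteq\wt{Q}$, that is, $Q\nmc X$.
Since $Q\cup X=X\nmc Y$, cautious cut yields $Q\nmc Y$. Therefore
$Y\subseteq\wt{Q}\subseteq y$, and $X\nmc_B Y$. \qed
\end{proof}

One may restrict $T$ to the states of the form $\wt{X}$ without changing any
proof, because each $X\in\Con$ lies in such a state. There is then at most one new
token per member of $\Con$, so $B$ is countable when $A$ is.

\section{Cautious monotony and uniqueness}

An abstract nonmonotonic system is \emph{cumulative} if it satisfies
\emph{cautious monotony}:
\[
X\nmc\{a\}\;\&\;X\nmc\{b\}\Rightarrow X\cup\{a\}\nmc\{b\}.
\]
For $a\in\wt{X}$, cautious monotony and cautious cut are the two inclusions in
$\wt{X\cup\{a\}}=\wt{X}$. Adding tokens one at a time, we obtain the familiar law
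of cumulativity \cite{makinson,klm}: for $P,Q\in\Con$,
\begin{equation}\label{cumul}
Q\subseteq P\subseteq\wt{Q}\;\Rightarrow\;\wt{P}=\wt{Q}.
\end{equation}

\begin{theorem}[Zhang \cite{zhang}]\label{unique}
For every cumulative system there is a normal default structure that satisfies
items 1--3 of Theorem~\ref{main} and in which every state has exactly one
extension.
\end{theorem}

\begin{proof}
We use the same $\underline{B}$. Let $x$ be one of its states. If $x$ contains a
name $[T]$, then Lemma~\ref{key} gives $\Phi(x,y)=T^+$ for every state
$y\supseteq x$, so $T^+$ is the one extension of $x$.

Now let $x\subseteq A$. By (\ref{largest}), for any state $y\supseteq x$ the first
iteration can add only names $[\wt{Q}]$ with $Q\in\Con$ and
$Q\subseteq x\subseteq\wt{Q}$. If there is no such $Q$, then $\Phi(x,y)=x$ for all
these $y$, so $x$ is the one extension of $x$.

Otherwise all such $Q$ have the same set of consequences $T$, since for any two of
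them (\ref{cumul}) gives $\wt{Q}=\wt{Q\cup R}=\wt{R}$. By Lemma~\ref{key}, $T^+$
is an extension of $x$. The state $x$ itself is not, since $[T]\in\Phi(x,x)$. So
for any extension $y$ the first iteration adds a token, which must be $[T]$, and
Lemma~\ref{key} gives $y=T^+$. \qed
\end{proof}

\section{Shallow extensions}

Zhang points out that his representations need at most three iterations. The
exact bound is two. This is a by-product, and the proofs above do not depend
on it.

\begin{proposition}
In the structure $\underline{B}$ constructed above, every extension $y$ of a state
$x$ equals $\phi(x,y,2)$. In neither Theorem~\ref{main} nor Theorem~\ref{unique}
can the structure always be chosen so that every extension $y$ of a state $x$
equals $\phi(x,y,1)$.
\end{proposition}

\begin{proof}
If the first iteration adds nothing, then $y=x$. Otherwise $\phi(x,y,1)$ contains
a name, because every rule has one as its precondition or conclusion, and
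Lemma~\ref{key} applies.

For the second claim, let $A=\{a,b,c\}$ with all sets consistent, and let
$\wt{X}=X$ for $X\ne\emptyset$. Through (\ref{pointwise}), the choice
$\wt{\emptyset}=\{a,b\}$ defines an abstract nonmonotonic system, and the choice
$\wt{\emptyset}=\{a\}$ defines a cumulative one. Suppose that either system is
represented with one iteration. The empty state has an extension, since
$c\notin\wt{\emptyset}$. This extension contains $a$, so
$\default{\emptyset}{a}{a}$ is a rule. If $X\subseteq A$ and $y$ is an extension
of $X\cup\{a\}$, we then have $X\subseteq X\cup\{a\}\subseteq\phi(X,y,1)$, whence
$\Phi(X,y)=\Phi(X\cup\{a\},y)=y$. So $y$ is also an extension of $X$.

In the first system, taking $X=\emptyset$ gives $\{a\}\nmc\{b\}$, which is false.
In the second, if each state has exactly one extension, taking $X=\{b\}$ gives
$\{b\}\nmc\{a\}$, which is also false. \qed
\end{proof}

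\end{document}
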